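# Optimal Load Balancing in Federated Learning with Time-Varying Markov Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated learning, the workload of a client is balanced when the number $X$ of rounds between its selections has small variance. Javani and Wang minimized $\operatorname{Var}[X]$ over age-based Markov policies with $m+1$ states and proposed time-varying transition probabilities as the next step. This paper determines how much that step can gain. Let $\mu=n/k$, where $k$ of the $n$ clients are selected per round on average. For $m\ll\mu$, the age-based optimum is about $\mu^2$, and the best time-invariant chain is known to achieve about $\mu^2/(m+1)$. We show that the optimum over all time-varying policies is about $\mu^2/(6m^2)$, and we find it exactly whenever $k$ divides $n$. The lower bound also holds for a server with unlimited memory that coordinates anonymous clients. For all $n$ and $k$, we further find the exact optimum for every period $\tau\le(\mu-1)/m$, as well as the least possible worst-case value of $X$.

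## I. Introduction

Federated learning (FL) [1] trains a shared model over many communication rounds, each of which involves only a fraction of the clients. Javani and Wang [2] measure how evenly this work is spread by the variance of the load metric $X$, the gap between consecutive selections of a client. Each client must be selected with probability $k/n=1/\mu$ in every round. In their decentralized policy, all clients run the same Markov chain, whose state is the Age of Information (AoI) truncated at $m$. For $m\le\lfloor\mu\rfloor-1$, they prove that the least variance in this class is $(\mu-m)(\mu-m-1)$. When $m\ll\mu$, this is close to the variance $\mu(\mu-1)$ of random selection.

Small values of $m$ matter in cross-device FL, where clients are not addressed by identifiers [3]. The state is then the only tag by which the scheduler distinguishes clients, and a short tag leaves each client indistinguishable from many others. The round number, in contrast, is public and can be broadcast with the model. We therefore keep the $m+1$ states and the selection constraint of [2], and we let the transition probabilities depend on the round, as suggested in the conclusion of [2].

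Our results are the following.

- **Periodic Policies:** For every integer $\tau$ with $1\le\tau\le(\mu-1)/m$, the least variance of a policy with period $\tau$ is exactly
$$\frac{\tau^2-1}{6}+\frac{(\mu-1+\tau)(\mu-1-m\tau)}{m+1}.$$
- **Arbitrary Policies:** No policy has variance below $\frac16\big((\frac{\mu-1}{m})^2-1\big)$. A block policy attains this value when $(\mu-1)/m$ is an integer, and it is exactly optimal whenever $k$ divides $n$.
- **Worst-Case Intervals:** For all $n,k,m$, the same block policy minimizes the largest possible gap.

For example, take $n=100$, $k=4$ and three bits of state. The optimum of [2] is $306$, the best time-invariant chain gives $53.125$, and the optimum over all time-varying policies is $23/12$.

**Related Work.** The follow-up paper [4] adds a convergence analysis to [2] and keeps the same class of chains. For a general time-invariant chain, $X$ has a discrete phase-type distribution. Aldous and Shepp [5] proved that the Erlang distribution is the least variable phase-type distribution in continuous time. The sharp discrete bound, $\operatorname{Var}[X]\ge\mu(\mu-m-1)/(m+1)$ for $\mu\ge m+1$, is due to Telek [6] and was also proved recently by Olamaei et al. [7]. It is the case $\tau=1$ of our first theorem. O'Cinneide [8] studied phase-type distributions through majorization, and we also use a standard tool of majorization, the Lorenz curve. Barato and Seifert [9] showed that periodic driving lets a Markov clock escape a different bound, which relates precision to energy cost.

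Client reshuffling [10] serves all clients in a fresh random order every $\mu$ rounds. It can be implemented with one bit and has variance $(\mu^2-1)/6$. Cyclic participation [11] visits fixed groups of clients in turn. Our block policy combines these two ideas with the periodic reuse of labels found in rotating priority queues [12]. The main contribution of this paper lies in the matching lower bounds, which to our knowledge are new.

**Notations.** We write $x^+=\max(x,0)$. A bar denotes the average of a periodic sequence over one period, and $|J|$ is the length of an interval $J$.

## II. Problem Setting

**Client selection policies.** Let $1\le k<n$, $\mu=n/k$ and $m\ge1$. After Round $t$, a client holds a state $Z_t\in\{0,\dots,m\}$. Let $S_t=1$ if it is selected in Round $t$, and $S_t=0$ otherwise. A *policy* consists of a law for $Z_0$ and transition probabilities
$$K_t(s,z'\mid z)=P(S_t=s,\ Z_t=z'\mid Z_{t-1}=z),\qquad t\ge1.$$
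Given $Z_{t-1}$, the pair $(S_t,Z_t)$ is independent of the earlier history. All clients use the same policy, and as in [2] we require
$$P(S_t=1)=1/\mu\quad\text{for every }t\ge1.\tag{1}$$
The policy has *period* $\tau$ if $K_{t+\tau}=K_t$ for all $t$. The policies of [2] have period $1$. We call $\mu$ times the probability of an event its *weight*. Thus the total weight is $\mu$, and weight $1$ is selected in each round.

**Load metric and Age of Information.** The age satisfies $A_0=0$ and $A_t=(A_{t-1}+1)(1-S_t)$. A time-varying policy need not have a steady state, so we define
$$v_t=2\mu E[A_t]-\mu(\mu-1),\qquad \operatorname{Var}[X]=\liminf_{T\to\infty}\frac1T\sum_{t=1}^Tv_t.\tag{2}$$

This agrees with the usual variance in a periodic steady state with finite ages. There, $\mu P(A_t=j)$ is the probability that a gap starting in Round $t-j$ exceeds $j$. Let $X$ be a gap whose starting round is uniform over a period. Then
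$$E[X]=\sum_{j\ge0}P(X>j)=\mu,\qquad E[X^2]=\sum_{j\ge0}(2j+1)P(X>j)=\bar v+\mu^2.$$
Definition (2) also accounts for clients that are never selected again. The long-run average AoI equals $\frac{\mu-1}{2}+\frac{\operatorname{Var}[X]}{2\mu}$, so our variance bounds are also bounds on the average AoI.

## III. Client Selection

We first describe what the states reveal about the ages. We then treat periodic policies in Theorem 1, arbitrary policies in Theorem 2, and the largest gap in Theorem 3.

### The Age Profile

For $0\le u\le\mu$, define
$$G_t(u)=\min\big\{\mu E[A_t\psi(Z_t)]:\ \psi:\{0,\dots,m\}\to[0,1],\ \mu E[\psi(Z_t)]=u\big\}.$$
This is the least total age of a group of weight $u$ chosen by looking only at the states. Set
$$H_t(u)=2G_t(u)-u(u-1).$$

**Lemma 1.** *Every policy has the following properties.*

*(a) We have $H_t(0)=0$ and $H_t(\mu)=v_t$. The function $H_t(u)+u^2$ is convex and piecewise linear, with at most $m$ breakpoints in $(0,\mu)$. Its slopes are the numbers $2E[A_t\mid Z_t=z]+1$, where $P(Z_t=z)>0$.*

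*(b) We have $H_t(u)\ge u(1-u)$ for $0\le u\le1$, and $H_t(u)\ge H_{t-1}(u-1)$ for $1\le u\le\mu$.*

*Proof.* The minimum defining $G_t$ is attained by taking the states in increasing order of their conditional mean age. This proves (a) and shows that $G_t$ is nonnegative and nondecreasing. Nonnegativity gives the first part of (b).

For the second part, let $\psi$ attain $G_t(u)$ and put
$$\psi'(z)=E[(1-S_t)\psi(Z_t)\mid Z_{t-1}=z].$$
By (1), $u'=\mu E[\psi'(Z_{t-1})]\ge u-1$. The Markov property gives
$$G_t(u)=\mu E[(A_{t-1}+1)\psi'(Z_{t-1})]\ge G_{t-1}(u')+u'\ge G_{t-1}(u-1)+u-1,$$
which is equivalent to the claim. ∎

### Periodic Policies

A policy with period $\tau$ and finite variance may be assumed to be in steady state. Indeed, $(t\bmod\tau,Z_t)$ is a finite time-invariant chain. A future selection is possible from each of its reachable states, since otherwise $E[A_t]$ would grow linearly. Hence $A_t$ has a geometric tail, uniformly in $t$.

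Replace the law of $Z_0$ by the Cesàro limit of the laws of $Z_0,Z_\tau,Z_{2\tau},\dots$. This preserves (1) and gives a periodic process, which we extend to all $t\in\mathbb Z$. For $t>j$, the probability $P(A_t=j)$ is linear in the law of $Z_{t-j-1}$. Together with the tail bound, this shows that the variance (2) equals the steady-state average $\bar v$.

In steady state, Lemma 1 holds for all $t\in\mathbb Z$, and $H_{t+\tau}=H_t$. Iterating part (b) gives
$$H_t\ge0,\qquad H_t(u)\ge H_t(u-\tau)\quad\text{for }\tau\le u\le\mu.\tag{3}$$
The next lemma bounds the contribution of the youngest state.

**Lemma 2.** *In steady state, let $u_t\in(0,\mu]$ be $\tau$-periodic, with $H_t(u)+u^2$ affine on $[0,u_t]$. Then $y_t=H_t(u_t)$ satisfies*
$$\bar y\ge\big((\bar u-\tfrac12)^+\big)^2-\tau^2/4.$$

*Proof.* Put $x_t=t-u_t$ and
$$q_r(x;y)=(r-x)(x-x_r+y/u_r).$$
For $x\in[x_r,r]$ we have $H_r(r-x)=q_r(x;y_r)$, because both sides are quadratics with leading coefficient $-1$ that agree at the endpoints. For $x\ge x_r$, the quantity $q_r(x;y)^+$ is nondecreasing in $y\ge0$, and it vanishes if $x\ge r$. Lemma 1(b) and $y_t\ge0$ therefore give
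$$y_t\ge q_r(x_t;y_r)^+\quad\text{whenever }t>r\text{ and }x_t\ge x_r.\tag{4}$$

*Step 1: Record rounds.* Call $r$ a record if $x_t>x_r$ for all $t>r$. Since $x_{t+\tau}=x_t+\tau$, the last minimizer of $x_s$ over $s\ge t$ exists and is a record. The records form a periodic set. List them as $\dots<r_i<r_{i+1}<\dots$ and put $e_i=x_{r_i}$, which is strictly increasing in $i$. For $r_i<t\le r_{i+1}$, we then have $\delta_t:=x_t-e_{i+1}\ge0$.

Let $\theta(x)=r_i$ on $[e_i,e_{i+1})$, and let $h$ be the mean of the $\tau$-periodic function $\theta(x)-x$. We have
$$\int_{e_i}^{e_{i+1}}(r_i-x)\,dx=\frac{(r_i-e_i)^2-(r_i-e_{i+1})^2}{2},$$
$$\sum_{t=r_i+1}^{r_{i+1}}\big(t-\tfrac12-e_{i+1}\big)=\frac{(r_{i+1}-e_{i+1})^2-(r_i-e_{i+1})^2}{2}.$$
The right-hand sides have equal sums over a period. Since $t-e_{i+1}=u_t+\delta_t$, we obtain
$$\bar u-\tfrac12=h-\bar\delta.\tag{5}$$
If $h\le\tau/2$, the lemma follows from $\bar y\ge0$. Assume from now on that $h>\tau/2$.

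*Step 2: A comparison function.* Compose the maps $y\mapsto q_{r_i}(e_{i+1};y)^+$ over one period, starting at $i=0$. The composition is continuous, and by (4) and monotonicity it maps $[0,y_{r_0}]$ into itself. A fixed point gives a periodic sequence with
$$0\le\hat y_i\le y_{r_i},\qquad \hat y_{i+1}=q_{r_i}(e_{i+1};\hat y_i)^+.$$
Put $Q_i=q_{r_i}(\,\cdot\,;\hat y_i)$, and define $R=Q_i^+$ on $[e_i,e_{i+1}]$. The function $R$ is continuous and $\tau$-periodic.

We claim that $R(x)+x^2$ is convex. On each interval it is the maximum of $x^2$ and an affine function, so it suffices to show that the slope does not decrease at $e_{i+1}$. If $\hat y_{i+1}=0$, this holds because $R$ has a minimum there. Otherwise, $R$ switches from $Q_i$ to $Q_{i+1}$. Their difference $Q_{i+1}-Q_i$ is affine, vanishes at $e_{i+1}$, and is nonnegative at $r_{i+1}>e_{i+1}$. This proves the claim.

*Step 3: A lower bound on $R$.* The mean of $\theta(x)-x-R'(x)/2$ is $h$. Hence this expression is at least $h$ at some $x\in(e_i,e_{i+1})$ with $x\ne r_i$. The expression is negative if $x>r_i$, so $x<r_i$ and $R=Q_i$ near $x$.

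Write $Q_i(x)=g^2-(x-b)^2$, where $b+g=r_i$ is the larger root. The expression above then equals $g$, so $g\ge h$. Convexity of $R(x)+x^2$ gives $R\ge Q_i$ on the whole line. Applying this on $[b-\tau/2,b+\tau/2]$ and using periodicity yields
$$R\ge h^2-\tau^2/4>0\quad\text{everywhere}.$$

*Step 4: All rounds.* It follows that $R=Q_i$ on $[e_i,e_{i+1}]$ for every $i$. The left derivative of $R(x)+x^2$ at $x$ is at least its mean slope on $[x-\tau,x]$, which is $2x-\tau$. Thus $Q_i'(e_{i+1})\ge-\tau$. For $r_i<t\le r_{i+1}$, inequality (4) gives
$$y_t\ge Q_i(e_{i+1}+\delta_t)^+\ge\big(h^2-\tau^2/4-\tau\delta_t-\delta_t^2\big)^+.$$
If $\delta_t\le h-\tau/2$, the expression in parentheses exceeds $(h-\delta_t)^2-\tau^2/4$ by $2\delta_t(h-\tau/2-\delta_t)\ge0$. Otherwise, $(h-\delta_t)^+<\tau/2$. In both cases,
$$y_t\ge\big((h-\delta_t)^+\big)^2-\tau^2/4.$$
Jensen's inequality and (5) complete the proof. ∎

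**Theorem 1.** *Let $\tau$ be a positive integer with $m\tau\le\mu-1$. The minimum of $\operatorname{Var}[X]$ over policies with period $\tau$ is*
$$\frac{\tau^2-1}{6}+\frac{(\mu-1+\tau)(\mu-1-m\tau)}{m+1}.\tag{6}$$

*Proof.* Put $W=(\mu-1+\tau)/(m+1)$, so that $W\ge\tau$. Then (6) equals $(m+1)W(W-\tau)+(\tau^2-1)/6$.

*Construction.* Let $j=t\bmod\tau$. In Round $t+1$, a client acts according to its state at the start of the round:

- In State $m$, it is selected with probability $1/(W-j)$, in which case it moves to State $0$.
- In State $z<m$, it is not selected. If $j=\tau-1$, it moves to State $z+1$ with probability $\tau/W$.

In all other cases the state is unchanged. These rules preserve the periodic weights
$$(W-\tau+1+j,\ W,\ \dots,\ W,\ W-j)$$
of States $0,\dots,m$ after Round $t$. The weights sum to $\mu$, and we start from them at $t=0$. Constraint (1) then holds.

Consider a gap starting at a uniform phase $j$. The client needs $N_z$ attempts, one per period, to leave State $z<m$, where $N_z$ is geometric with mean $W/\tau$. A client that begins a period in State $m$ leaves that state in each of the next $\tau$ rounds with probability $1/W$. It is therefore selected in its $N_m$-th period there, at a uniform phase $j'$, where $N_m$ has the same geometric law. All these variables are independent, and
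$$X=\tau(N_0+\dots+N_m)-\tau+1+j'-j.$$
Each $\tau N_z$ has variance $W(W-\tau)$, and each phase has variance $(\tau^2-1)/12$. This gives (6).

*Lower bound.* Work in steady state. Divide $[0,\mu]$ into exactly $m+1$ pieces of positive length on which $H_t(u)+u^2$ is affine, choosing the division periodically in $t$. Let the lengths be $W_{0,t},\dots,W_{m,t}$ from left to right. On a piece $[u,u']$ of length $d$ and slope $2g$,
$$H_t(u')-H_t(u)=d\,\big(d+2(g-u')\big).\tag{7}$$
These increments sum to $v_t$. We bound their averages separately.

*First piece.* By Lemma 2, its average increment is at least $((\bar W_0-\frac12)^+)^2-\tau^2/4$.

*Middle pieces.* If $u'\ge\tau$, then $2g$ is at least the mean slope on $[u'-\tau,u']$, which is at least $2u'-\tau$ by (3). If $u'<\tau$, comparison with $[0,u']$ gives $2g\ge u'>2u'-\tau$. So (7) is at least $d(d-\tau)$. By Jensen's inequality, the average increment of piece $i$ is at least $(\bar W_i-\tau/2)^2-\tau^2/4$.

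*Last piece.* Here $g-u'$ equals
$$\sigma_t=\max_zE[A_t\mid Z_t=z]+\tfrac12-\mu.$$
Each conditional mean age at time $t+1$ is a convex combination of $0$ and the numbers $E[A_t\mid Z_t=z]+1$. Hence $\sigma_{t+1}\le\sigma_t+1$. Lemma 1 also gives
$$v_{t+1}\ge H_t(\mu-1)\ge v_t-2\sigma_t-1,$$
so $\bar\sigma\ge-\frac12$.

For $0\le j<\tau$, the sequence $\Delta_t=\sigma_{t+j}-\sigma_t$ has mean zero and lies in $[j-\tau,j]$. Averaging $(j-\Delta_t)(\Delta_t+\tau-j)\ge0$ shows that its mean square is at most $j(\tau-j)$. Therefore
$$\overline{(\sigma-\bar\sigma)^2}\le\frac1{2\tau}\sum_{j=0}^{\tau-1}j(\tau-j)=\frac{\tau^2-1}{12}.$$
The sequence $\hat\sigma_t=\sigma_t-\bar\sigma-\frac12$ is at most $\sigma_t$. It has mean $-\frac12$ and mean square at most $(\tau^2+2)/12$. The increment (7) is at least $(W_{m,t}+\hat\sigma_t)^2-\hat\sigma_t^2$, so its average is at least $(\bar W_m-\frac12)^2-(\tau^2+2)/12$.

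Adding the three bounds gives
$$\bar v\ge\big((\bar W_0-\tfrac12)^+\big)^2+\sum_{i=1}^{m-1}\big(\bar W_i-\tfrac\tau2\big)^2+\big(\bar W_m-\tfrac12\big)^2-\frac{m\tau^2}{4}-\frac{\tau^2+2}{12}.$$
The $m+1$ numbers being squared sum to at least $\mu-1-(m-1)\tau/2=(m+1)(W-\tau/2)>0$. By the Cauchy–Schwarz inequality, their squares sum to at least $(m+1)(W-\tau/2)^2$. Hence $\bar v\ge(m+1)W(W-\tau)+(\tau^2-1)/6$. ∎

### Arbitrary Time-Varying Policies

Let $L=\lceil\mu\rceil-1$ and $c=\mu-L\in(0,1]$. Write $L=w_1+\dots+w_m$, with nonnegative integers that differ by at most one, and set
$$B=\frac1{6L}\sum_{j=1}^m(w_j^3-w_j).$$

**Block policy.** Partition the real line into consecutive blocks $(p,p']$ with integer endpoints, whose lengths cycle through the nonzero $w_j$. The state of a client identifies the block that contains its last selection round. We maintain the following invariant, starting at $t=0$: after Round $t$, block $J$ has weight $|J\cap(t-\mu,t]|$.

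In Round $t+1$, a client in block $J$ is selected with probability
$$\frac{|J\cap(t-\mu,t+1-\mu]|}{|J\cap(t-\mu,t]|},$$
in which case it joins the block containing $t+1$. This selects weight $1$ and preserves the invariant. The interval $(t-\mu,t)$ contains $L$ integers, and hence at most $m$ block endpoints. So at most $m+1$ consecutive blocks are occupied, and a client needs to store only its block index modulo $m+1$.

Every block is shorter than $\mu$, so no client leaves a block until that block is full. A client that joins $J$ is therefore next selected in Round $\lceil U+\mu\rceil$, where $U$ is uniform on $J$ and independent of the joining round. For a gap starting in a block of length $w_j$, this gives
$$X=L+\xi+U_1-U_2.\tag{8}$$
Here $\xi$ is Bernoulli with mean $c$, the variables $U_1,U_2$ are uniform on $\{1,\dots,w_j\}$, and all three are independent. The mean is $\mu$ for every block, and the $j$-th block of a cycle starts a fraction $w_j/L$ of the gaps. Hence
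$$\operatorname{Var}[X]=c(1-c)+B.\tag{9}$$

**Theorem 2.** *Let $V^*$ be the infimum of $\operatorname{Var}[X]$ over all policies, and let $w=(\mu-1)/m$.*

- *If $k$ divides $n$, then $V^*=B$, and the block policy is optimal.*
- *For all $n,k,m$,*
$$\frac{w^2-1}{6}\le V^*\le c(1-c)+B\le\frac{\mu^2}{6m^2}+\frac14.$$

*In either case, if $V$ denotes the stated lower bound, then every policy satisfies $\sum_{t=1}^Tv_t\ge TV-C$ for all $T$, where $C$ depends only on $\mu$ and $m$.*

*Proof.* We begin with the upper bounds. If $L<m$, then $B=0$. Otherwise, let $\rho=L/m\ge1$ have fractional part $\eta$. Then
$$6B+1=\rho^2+\eta(1-\eta)\Big(3+\frac{1-2\eta}{\rho}\Big)\le\rho^2+1.$$
Together with (9), this proves all the upper bounds.

For the lower bounds, we approximate the age profile by trapezoids and charge each partition point for the number of rounds in which it must be remembered.

*Step 1: An increasing sequence of functions.* Put $a_t=t-\mu$. Let $\Pi$ be the piecewise linear function that agrees with $x^2$ at the integers. Define
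$$F_t(x)=\begin{cases}x^2+H_t(t-x),&a_t\le x\le t,\\ \Pi(x),&x\ge t.\end{cases}$$
By Lemma 1(a), $F_t$ is continuous and piecewise linear, with at most $m$ breakpoints in $(a_t,t)$, and
$$f_t:=F_t(a_t)=a_t^2+v_t.$$
Since $\Pi(t-u)=(t-u)^2+u(1-u)$ for $0\le u\le1$, Lemma 1(b) says that $F_t\ge F_{t-1}$ on $[a_t,\infty)$. For $t\ge t_0:=\lceil\mu\rceil$ we have $a_t\ge0$, so comparison with $F_0$ gives $F_t\ge\Pi$ and $v_t\ge0$.

*Step 2: A potential.* For a finite set $Y=\{x_0<\dots<x_r\}$, let
$$I(F,Y)=\sum_{i=1}^r(x_i-x_{i-1})\,\frac{F(x_{i-1})+F(x_i)}2.$$
Fix $T>t_0$ and $\lambda\ge0$. Put $b=a_T$ and $\ell_t(x)=\lambda\min(x-a_t,\mu-1)$. For $t_0\le t\le T$, define
$$\Phi_t=\inf_Y\Big[I(F_t,Y)+\sum_{x\in Y\setminus\{b\}}\ell_t(x)\Big],$$
where $Y$ ranges over the finite subsets of $[a_t,b]$ that contain both endpoints. We call the bracketed quantity the cost. Note that $\Phi_T=0$.

We use the following observation. If $F_t$ is replaced by any continuous piecewise linear $F$, then the interior points of $Y$ can be moved to breakpoints of $F$ or deleted, without increasing the cost. To see this, let $x$ be an interior point that is not a breakpoint, with neighbors $x_-$ and $x_+$ in $Y$. The terms involving $x$ are
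$$\tfrac12\big[(x_+-x_-)F(x)+(x-x_-)F(x_-)+(x_+-x)F(x_+)\big]+\ell_t(x).$$
This is concave in $x$ until $x$ reaches a breakpoint or a neighbor. We can therefore move $x$ to one end of that range without increasing the cost. If it reaches a neighbor, we delete it, which removes a nonnegative charge. Repeating this proves the observation.

*Step 3: One round.* We claim that, for $t_0<t\le T$,
$$\Phi_{t-1}\le\Phi_t+\frac{f_{t-1}+f_t}{2}+\lambda m.\tag{10}$$
Take any set $Y$ admissible at time $t$. Replacing $F_t$ by $F_{t-1}$ does not increase its cost. By Step 2, we may then assume that its interior points are breakpoints of $F_{t-1}$.

Add the point $a_{t-1}=a_t-1$, whose charge at time $t-1$ is zero. This increases the trapezoid sum by at most $(f_{t-1}+f_t)/2$. Now replace $\ell_t$ by $\ell_{t-1}$ at the other points. The charge increases by at most $\lambda$ at each point of $Y\setminus\{b\}$ in $[a_t,t-1)$, and it is unchanged elsewhere.

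Apart from $a_t$, these points are breakpoints of $F_{t-1}$ in $(a_{t-1},t-1)$, so there are at most $m+1$ of them. Suppose there are exactly $m+1$. Then $F_{t-1}$ has exactly $m$ breakpoints in $(a_{t-1},t-1)$, all of which belong to $Y$ and lie to the right of $a_t$. Since $m\ge1$, the function $F_{t-1}$ is affine from $a_{t-1}$ to the successor of $a_t$ in $Y$. We can thus delete $a_t$ without changing the trapezoid sum.

In all cases, at most $m$ charges increase. This proves (10).

*Step 4: Summation.* Let $N=T-t_0$ and $\Gamma=\int_{a_{t_0}}^bx^2\,dx$. The trapezoid rule overestimates the integral of $x^2$ by $d^3/6$ on an interval of length $d$. Summing (10) therefore gives
$$\Phi_{t_0}\le\Gamma+\frac N6+\lambda mN+\sum_{t=t_0}^Tv_t.\tag{11}$$

To bound $\Phi_{t_0}$ from below, replace $F_{t_0}$ by $\Pi$ and move the interior points of $Y$ to integers, using Step 2. Suppose that constants $\alpha$ and $\beta\ge0$ satisfy
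$$d^3+\beta\ge\alpha d\tag{12}$$
for every possible distance $d$ between consecutive points of such a set. Choose $\lambda=\beta/(6(\mu-1))$. All but at most $t_0$ points of $Y\setminus\{b\}$ then carry the full charge $\beta/6$. Assign each charge to the interval on its right. Since $\Pi(x)\ge x^2$ and the interval lengths sum to $N$, we obtain
$$\Phi_{t_0}\ge\Gamma+\frac{\alpha N}{6}-\frac{\beta t_0}{6}.$$
Combining this with (11) gives
$$\sum_{t=t_0}^Tv_t\ge\frac N6\Big(\frac{\alpha w-\beta}{w}-1\Big)-\frac{\beta t_0}{6}.\tag{13}$$

For general $\mu$, take the tangent to $d^3$ at $w$, that is, $\alpha=3w^2$ and $\beta=2w^3$. Then (12) holds for all $d\ge0$, and the coefficient of $N$ in (13) is $(w^2-1)/6$.

If $\mu$ is an integer, then so are $a_{t_0}$, $b$ and all the distances $d$. Let $p=\lfloor w\rfloor$, and take the secant of $d^3$ through $p$ and $p+1$:
$$\alpha=3p^2+3p+1,\qquad\beta=p(p+1)(2p+1).$$
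By convexity, (12) holds for all integers $d\ge0$, with equality at every $w_j$. Hence $\alpha w-\beta=\frac1m\sum_jw_j^3$, and the coefficient of $N$ is $B$.

Finally, $v_t\ge-\mu^2$ for all $t$, so the first $t_0$ rounds affect only the constant $C$. ∎

**Theorem 3.** *The least integer $D$ for which some policy satisfies $A_t\le D-1$ almost surely for all $t$, so that every gap is at most $D$, is $L+\lceil L/m\rceil$.*

*Proof.* The block policy attains this value by (8), since it also selects every client by Round $L+1$.

Conversely, suppose that a policy attains $D$, and let $t\ge D$. For each occupied state $z$, let $M_t(z)$ be the largest $j$ with $P(A_t=j,Z_t=z)>0$.

By the Markov property, a client in State $z$ is almost surely selected within $D-M_t(z)$ rounds. By (1), the states with $M_t(z)\ge j$ thus have total weight at most $D-j$. The states with $M_t(z)\le j'$ have total weight at most $j'+1$, because their clients were selected in the last $j'+1$ rounds.

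If $j'<j$ are consecutive values of $M_t$, we conclude that $\mu\le D-j+j'+1$. By integrality, $j-j'\le D-L$. The second weight bound also shows that $\max_zM_t(z)\ge L$.

There is a round $t\ge D$ with $\min_zM_t(z)=0$. Indeed, if $M_{t+1}(z')>0$, then $z'$ is reached without a selection from some occupied state $z$, so $M_{t+1}(z')\ge M_t(z)+1$. If the minimum never returned to zero, it would grow without bound.

In such a round, the at most $m+1$ values of $M_t$ rise from $0$ to at least $L$ in steps of at most $D-L$. Hence $L\le m(D-L)$. ∎

**Remark 1.** Central coordination of anonymous clients does not improve Theorems 2 and 3. Consider a server with unlimited memory and a random seed, which observes only the number of clients in each state. In every round, it decides how many clients in State $z$ receive each outcome $(s,z')$, selecting exactly $k$ in total. The outcomes are assigned uniformly at random within each state.

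Given the seed and the initial counts, all these numbers are deterministic, and a uniformly chosen client follows a policy satisfying (1). Both lower bounds thus hold conditionally. The variance bound can be averaged because $C$ does not depend on the policy. Such a server can also run the block policy with exactly $k$ clients per round, since every weight in that policy is a multiple of $1/k$. Anonymity is essential here, because with client identifiers round-robin selection needs no further client state.

**Remark 2.** When $w$ is an integer, (6) at $\tau=w$ equals $B=(w^2-1)/6$. Thus it suffices to broadcast the round number modulo $w$. A period of this order is also necessary. If $\tau\le(1-\varepsilon)w$, then (6) is at least $\varepsilon\mu(\mu-1)/(m+1)$, which for fixed $\varepsilon$ decreases only as $1/m$.

## IV. Numerical Results

The table evaluates the formulas for $n=100$ and $k=4$. Each entry is the optimum for its class, rounded to two decimals. For comparison, random selection has variance $600$ and client reshuffling has variance $104$.

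| States $m+1$ | 2 | 3 | 4 | 8 |
|---|---|---|---|---|
| Variance, age-based [2] | 552 | 506 | 462 | 306 |
| Variance, time-invariant [6], [7] | 287.50 | 183.33 | 131.25 | 53.13 |
| Variance, period 3 (Theorem 1) | 284.83 | 163.33 | 102.58 | 11.46 |
| Variance, all policies (Theorem 2) | 95.83 | 23.83 | 10.50 | 1.92 |
| Largest gap, all policies (Theorem 3) | 48 | 36 | 32 | 28 |

The experiments of [2] use $n=100$, $k=15$ and $m=10$. With that much memory, their policy already attains $2/9$, the least variance of an integer-valued variable with mean $20/3$. With two bits, the age-based optimum is $88/9$ and the time-invariant optimum is $40/9$, whereas the block policy achieves $13/18$.

## V. Conclusion

Time-varying transition probabilities change the dependence of the optimal load variance on the number of states from $1/m$ to $1/m^2$. When $k$ divides $n$, one block policy minimizes both the variance and the largest gap, and no server that treats the clients anonymously does better. Theorem 1 gives the exact cost of a shorter period.

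When $k$ does not divide $n$, Theorem 2 bounds the unrestricted optimum but does not in general determine it, although the ratio of its bounds tends to one as $\mu/m\to\infty$. It also remains open whether the block policy minimizes the expectation of every convex function of $X$ when $w$ is an integer.
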